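\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tOmega}{\tilde{\Omega}}
\newcommand{\tTheta}{\tilde{\Theta}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\whp}{with high probability\xspace}
\newcommand{\E}{\mathop{\mathsf{E}}\nolimits}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\cclique}{\textsf{Congested Clique}\xspace}
\newcommand{\ncclique}{\textsf{Node Congested Clique}\xspace}
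\newcommand{\NCC}{\textsf{NCC}\xspace}
\newcommand{\PRAM}{\textsf{PRAM}\xspace}
\newcommand{\CONGEST}{\textsf{CONGEST}\xspace}
\newcommand{\MSF}{\textsf{MSF}\xspace}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}:}

\title{Minimum Cut in the Node Congested Clique Model:\\
a Square Root Algorithm and Polynomial Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \ncclique (\NCC), also called the Node-Capacitated Clique, each of $n$ nodes knows its incident edges, has unlimited local computation, and exchanges $\bigO(\log n)$ messages of $\bigO(\log n)$ bits per round with nodes of its choice. Random sampling and graph sketching give a Minimum Spanning Forest in a polylogarithmic number of rounds. In the sequential, parallel, streaming and \CONGEST models, a minimum cut is about as easy to find as a minimum spanning forest. We show that in the \NCC it is exponentially harder.

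Let $\lambda$ be the weight of a minimum cut of a connected graph with polynomially bounded integer weights. We prove the following results, all for randomized algorithms.
\begin{itemize}
\item A minimum cut can be found in $\tO(\sqrt{\lambda})$ rounds, and a $(1+\varepsilon)$-approximation of $\lambda$ in $\tO(1/\varepsilon)$ rounds. Both bounds are quadratically better than those given by the known sketches. If every edge of the cut has to be reported by one of its endpoints, the first bound is optimal up to polylogarithmic factors for $\lambda\le n^2$, and the complexity on simple graphs is $\tTheta(\sqrt n)$.
\item Computing just the number $\lambda$ on weighted graphs of arboricity $a$ requires $\tOmega(\min\{a,\sqrt n\})$ rounds, which is tight for $a\le\sqrt n$. Deciding whether a simple graph is $k$-edge-connected requires $\tOmega(k^{1/3})$ rounds, for $k\le n/4$.
\item Even in the unrestricted \cclique, computing $\lambda$ on weighted graphs in polynomially many rounds requires $\Omega(n^{3/2}/\log n)$ messages, although the two-party communication complexity of the problem is $\tO(n)$.
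\end{itemize}
\end{abstract}

\thispagestyle{empty}
\newpage
\tableofcontents
\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

A rule of thumb in graph algorithms says that whoever can compute spanning trees can also compute minimum cuts. It goes back to Karger \cite{Karger00}: sample the edges, pack a few spanning trees in the sample, and search the cuts that cross one of these trees at most twice. This plan has been carried out with polylogarithmic overhead on the \PRAM \cite{GG}, in multi-pass streams and with cut queries \cite{MN}, and in the \CONGEST model \cite{DEMN}.

We study the rule in the \ncclique (\NCC), the model of overlay networks introduced by Augustine et al.\ \cite{Augustine}. Here a node may talk to anyone, but only to $\bigO(\log n)$ nodes per round, so in a dense graph it cannot afford to contact its own neighbours. Nevertheless, a Minimum Spanning Forest (\MSF) can be found in polylogarithmic time \cite{Augustine}. Nowicki \cite{Nowicki} gave a faster algorithm that combines random sampling, sparse recovery and simulation of the \PRAM. He closed by asking which other sampling and filtering techniques can be implemented in this model.

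We answer this question for the Minimum Cut problem. The sampling and tree packing steps do take polylogarithmic time. The obstacle is a step that is trivial in all the models listed above: given a cut, with each node knowing its own side, compute its weight exactly. We show that for a cut with $k$ edges this can be done in $\tO(\sqrt k)$ rounds, and that the same time suffices to find a minimum cut of weight $k$. We also show that no algorithm avoids a polynomial cost, even when its whole output is one bit.

\subsection{Related results / models}

We are not aware of earlier work on minimum cuts in the \NCC. The sketches of Ahn, Guha and McGregor \cite{AGM, AGM2} use $\tO(k)$ bits per node for $k$-edge-connectivity and $\tO(1/\varepsilon^2)$ bits per node for a $(1+\varepsilon)$-approximate minimum cut, so merely sending them takes about $k$ and $1/\varepsilon^2$ rounds.

Augustine et al.\ \cite{Augustine} gave several algorithms whose running time is linear in the arboricity. They expected such a dependence to be necessary for many problems, and remarked that a proof seemed to be out of reach of the available techniques in multi-party communication. Polynomial lower bounds in the \NCC are now known for constructing spanners \cite{Robinson}, and a bound linear in the arboricity is used in \cite{SW} to separate the \NCC from massively parallel computation. In the other direction, Latypov, Lenzen and Uitto \cite{LLU} find a maximal matching of a nearly $\Delta$-regular graph in $\tO(\sqrt\Delta)$ rounds. We confirm the expectation of \cite{Augustine} for the weight of a minimum cut, for arboricity up to $\sqrt n$.

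When nodes know the identifiers of their neighbours, an \MSF can be built with $\tO(n)$ messages \cite{KKT}. Two parties can compute a weighted minimum cut with $\tO(n)$ bits \cite{MN}. Hence our superlinear bound on the number of messages cannot be obtained by splitting the nodes between two players.

Our lower bound uses the Cauchy--Schwarz step of Babai, Nisan and Szegedy \cite{BNS}. The way in which the input is shared resembles the multiphase game of P\u{a}tra\c{s}cu \cite{Patrascu}, where square root bounds are known for restricted protocols \cite{CEEP, KW}. We do not use those results. The known ingredients of our algorithm are credited where they appear.

\subsection{\ncclique}

There are $n$ nodes with identifiers $1,\dots,n$, which work in synchronous rounds. In one round a node
\begin{itemize}[nosep]
\item performs an arbitrary local computation, and
\item sends and receives $\bigO(\log n)$ messages of $\bigO(\log n)$ bits, to and from any nodes.
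\end{itemize}
The \cclique is the same model without the limit on the number of messages per node: every pair of nodes may exchange one message per round. A \emph{word} has $\bigO(\log n)$ bits. The symbols $\tO,\tOmega,\tTheta$ hide factors polylogarithmic in $n$. \emph{With high probability} means with probability $1-n^{-c}$ for any desired constant $c$. In contrast to \cite{Nowicki}, we make no attempt to keep the local computation efficient.

\subsection{Minimum cuts in the \ncclique model}

The input is an undirected graph $G=(V,E)$ on the $n$ nodes, with positive integer weights $w$ bounded by a polynomial in $n$. Each node knows its incident edges, with their weights and other endpoints. A graph is \emph{simple} if all weights are $1$. We often regard an edge of weight $x$ as $x$ parallel \emph{unit edges}.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. We write $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$, where non-edges have weight $0$, and $\lambda=\min_{\emptyset\ne S\ne V}w(\partial S)$. We consider two kinds of output. The first follows the convention used for the \MSF in \cite{Augustine,Nowicki}.

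\begin{problem}[Minimum Cut]
Every node outputs some of its incident edges. The union of the outputs has to be the edge set of a minimum cut.
\end{problem}

\begin{problem}[Edge Connectivity]
Node $1$ has to output $\lambda$. In the decision version, \emph{$k$-edge-connectivity}, it has to output whether $\lambda\ge k$.
\end{problem}

\section{High level description of the results}

\subsection{The algorithm}

\begin{theorem}\label{t:upper}
Each of the following can be done in the \NCC, \whp.
\begin{enumerate}[label=(\alph*),nosep]
\item Solving the Minimum Cut problem in $\tO(1+\sqrt\lambda)$ rounds, without prior knowledge of $\lambda$. Every node also learns $\lambda$ and its side of the cut.
\item Deciding $k$-edge-connectivity in $\tO(\sqrt k)$ rounds.
\item For $0<\varepsilon\le1$, computing in $\tO(1/\varepsilon)$ rounds a number in $[\lambda,(1+\varepsilon)\lambda]$ and the side of every node in a cut of weight at most $(1+\varepsilon)\lambda$.
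\end{enumerate}
\end{theorem}

A certificate of $\lambda$-edge-connectivity has at least $\lambda n/2$ unit edges, so in general the algorithm has no time to collect one. It relies instead on a protocol that recovers the $k$ edges leaving a set in $\tO(\sqrt k)$ rounds, by spreading them over a $\sqrt k\times\sqrt k$ table in which each node touches only one row and one column. The protocol handles many sets at once, provided that they are disjoint. Random sampling then reduces the search for a minimum cut to polylogarithmically many families of disjoint sets with small boundaries.

\subsection{Lower bounds}

All our lower bounds hold for algorithms that have shared randomness and succeed with probability $2/3$. A short counting argument shows that Theorem~\ref{t:upper}(a) is optimal.

\begin{theorem}\label{t:listing}
The Minimum Cut problem on graphs with $\lambda\le k$ requires $\Omega(\sqrt k/\log^2n)$ rounds of the \NCC. This holds on weighted graphs for $k\le n^2$, and on simple graphs for $k\le n$.
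\end{theorem}

In particular, the complexity of this problem on simple graphs is $\tTheta(\sqrt n)$. The proof uses the fact that the output is long. Our main lower bound shows that the difficulty remains when the output is a single number or a single bit.

\begin{theorem}\label{t:lower}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Computing $\lambda$ on weighted graphs of arboricity at most $a$ requires $\Omega(\min\{a,\sqrt n\}/\log^2n)$ rounds of the \NCC.
\item For $k\le n/4$, deciding $k$-edge-connectivity of simple graphs requires $\Omega(k^{1/3}/\log^4n)$ rounds of the \NCC.
\item Computing $\lambda$ on weighted graphs in $n^{\bigO(1)}$ rounds of the \cclique requires $\Omega(n^{3/2}/\log n)$ messages.
\end{enumerate}
\end{theorem}

Part (a) is tight up to polylogarithmic factors for $a\le\sqrt n$ (Corollary~\ref{c:arb}). Part (b), with $k=\lfloor1/\varepsilon\rfloor$, shows that the task of Theorem~\ref{t:upper}(c) needs $\tOmega(\varepsilon^{-1/3})$ rounds for $\varepsilon\ge4/n$. For the decision problem we do not close the gap between $k^{1/3}$ and $k^{1/2}$.

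\section{Basic protocols}

\subsection{Shared randomness}

We describe the algorithms as if all nodes shared an unlimited random string. This assumption is removed by Newman's argument \cite{Newman}. There are $2^{\bigO(n^2\log n)}$ inputs. By the Hoeffding and union bounds, there is a list of $n^{\bigO(1)}$ strings such that, on every input, using a random string from the list raises the failure probability by at most $n^{-c}$. Every node computes the first such list locally, and node $1$ broadcasts a random index in $\bigO(\log n)$ rounds.

In particular, both endpoints of a unit edge can make the same random decision about it without communicating.

\subsection{Simulation}

The following is a variant, for larger machines, of the \PRAM simulation in \cite{Nowicki}.

\begin{definition}
In a \emph{\PRAM computation of load $b$}, every node supplies $\tO(b)$ words and receives $\tO(b)$ words. The received words are computed from the supplied ones, and from the shared random string, by a \PRAM algorithm with $\tO(bn)$ work and polylogarithmic depth.
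\end{definition}

\begin{lemma}\label{l:pram}
A \PRAM computation of load $b$, for $1\le b\le n^{\bigO(1)}$, takes $\tO(b)$ rounds of the \NCC, \whp.
\end{lemma}
\begin{proof}
At a polylogarithmic cost, we may assume that the machine has $\tO(bn)$ processors and exclusive access to memory. Each node simulates $\tO(b)$ processors, among them those that write its input and read its output. Memory cells are assigned to nodes by a shared random function.

In one step of the machine, each node is the source and, \whp, the destination of $\tO(b)$ requests. Send each request in a random one of $\tO(b)$ rounds, so that the expected load of a node in a round is at most $1$. By the Chernoff bound all loads are $\bigO(\log n)$. The answers follow the same schedule.
\end{proof}

We freely use the standard \PRAM algorithms with near-linear work and polylogarithmic depth for sorting, prefix sums, Euler tours, connected components and minimum spanning trees \cite{JaJa}. We also use the following result.

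\begin{lemma}[Geissmann and Gianinazzi \cite{GG}]\label{l:gg}
A minimum cut of a connected weighted graph with at most $n$ vertices and $m$ edges can be found on a \PRAM with $\tO(m)$ work and polylogarithmic depth, \whp.
\end{lemma}

\begin{corollary}\label{c:arb}
On graphs of arboricity $a\geq 1$, the value $\lambda$ can be computed in $\tO(a)$ rounds of the \NCC, \whp.
\end{corollary}
\begin{proof}
Orient the edges with out-degree $\bigO(a)$, which takes $\tO(a)$ rounds \cite{Augustine}. Let every node supply its outgoing edges, and apply Lemmas~\ref{l:pram} and~\ref{l:gg}.
\end{proof}

\section{Edge sampling / recovery}

\subsection{Known results on sampling and sketching}

\begin{lemma}[Karger \cite{Karger99}]\label{l:karger}
Let $G_p$ contain each unit edge of $G$ independently with probability $p$. There is a constant $C$ such that, if $0<\delta\le 1$ and $p\lambda\ge C\delta^{-2}\ln n$, then \whp the weight of every cut in $G_p$ is within a factor $1\pm\delta$ of $p$ times its weight in $G$.
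\end{lemma}

\begin{lemma}[$L_0$ sampling \cite{JST,CF}]\label{l:sampler}
Consider integer vectors whose dimension and entries are polynomially bounded in $n$. There is a random linear sketch of $\tO(1)$ bits, decodable in $\tO(1)$ time, with the following behaviour, up to an error $n^{-c}$ in total variation. If the vector is zero, the sketch says so. Otherwise it returns a uniformly random non-zero coordinate and its value.
\end{lemma}

We call such a sketch a \emph{sampler}. As in \cite{AGM}, node $v$ encodes its edges by a vector $a_v$ indexed by pairs of nodes. The entry at $\set{u,v}$ is $w(u,v)$ if $v<u$ and $-w(u,v)$ if $v>u$, and all other entries are zero. The support of $\sum_{v\in I}a_v$ is then $\partial I$, and its entries are the weights up to sign.

\subsection{Recovering $k$ edges in $\tO(\sqrt k)$ rounds}

The $k$-edge recovery protocol of \cite{Nowicki} delivers the boundary of a set to a single node, which necessarily takes $\tOmega(k)$ rounds. We ask for a distributed output.

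\begin{problem}[Distributed $k$-edge recovery]
We are given pairwise disjoint sets of nodes $I_1,J_1,I_2,J_2,\dots$ with $|\partial I_t|\le k$ for all $t$. Each node knows which of the sets, if any, contains it. For every $t$:
\begin{itemize}[nosep]
\item the members of $I_t$ have to learn $w(\partial I_t)$,
\item every edge between $I_t$ and $J_t$ has to be \emph{marked} by at least one of its endpoints.
\end{itemize}
No other edges may be marked, and each node may mark only $\tO(\sqrt k)$ edges.
\end{problem}

\begin{theorem}\label{t:recovery}
Distributed $k$-edge recovery can be solved in $\tO(\sqrt k)$ rounds, \whp.
\end{theorem}

The table in the proof is similar to the tensor product sketches of sparse matrices \cite{DSBN}. Such a table cannot recover a large star, so we first deal with the centres of large stars.

\begin{proof}
Let $r=\lceil\sqrt k\rceil$. We describe the protocol for one pair $(I,J)$. All records carry the index $t$, so that sorting processes all pairs together.

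\paragraph{Heavy nodes}
Every $v\in I$ supplies $\Theta(r\log n)$ independent samplers of $a_v$. Their sums over $I$ give that many random edges of $\partial I$. Let $H$ be the set of their endpoints, so $|H|=\tO(r)$. A node incident to more than $r$ edges of $\partial I$ is hit by each sample with probability at least $r/k\ge1/r$. Hence \whp all such nodes are in $H$.

Every member of $I\cup J$ receives the list $H$, with a flag for each entry saying whether it is in $I$, in $J$, or in neither. This is a \PRAM computation of load $r$.

\paragraph{Light edges}
Let $B$ be the set of edges of $\partial I$ with no endpoint in $H$. It has at most $r^2$ edges and maximum degree at most $r$. Take a shared random function $g:V\to\set{1,\dots,8r}$. A pair $\set{u,v}\subseteq V\setminus H$ is assigned to the \emph{cell} $\set{g(u),g(v)}$.

For each of the $8r$ cells that contain $g(v)$, a node $v\in I\setminus H$ supplies a sampler of $a_v$ restricted to the pairs of that cell. It can do so because it knows $H$, and its restriction to any other cell is zero. We sort these records by cell and add them. The sum for a cell is a sampler of the edges of $B$ in that cell.

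Fix $e\in B$. Each of the at most $2r$ edges of $B$ adjacent to $e$ shares its cell with probability $1/(8r)$. Each edge disjoint from $e$ does so with probability at most $2/(8r)^2$. Thus $e$ is alone in its cell with probability at least $1-\frac14-\frac1{32}$, and $\bigO(\log n)$ repetitions recover all of $B$, \whp. Each edge of $B$ is delivered to its endpoint in $I$, together with the flag of its other endpoint. This is again a computation of load $r$.

\paragraph{Output}
A node of $I$ marks the edges of $B$ that join it to $J$, and its edges to $H\cap J$. A node of $J$ marks its edges to $H\cap I$. An edge between $I$ and $J$ is either in $B$ or has an endpoint in $H$, so it is marked. No node marks more than $r+|H|$ edges.

Finally, split $\partial I$ into $B$, the edges with only the outer endpoint in $H$, and the edges with the inner endpoint in $H$. This gives
\[
w(\partial I)=w(B)+\sum_{v\in I\setminus H}w(v,H\setminus I)+\Big(\sum_{u\in I\cap H}w(u,V)-\sum_{v\in I}w(v,I\cap H)\Big).
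\]
Every term is known to a member of $I$, so one more \PRAM computation evaluates the sum and announces it to $I$.
\end{proof}

\section{Minimum Cut Algorithm}

In this section we prove Theorem~\ref{t:upper}. We first compute the connected components in $\tO(1)$ rounds \cite{Augustine,Nowicki}. If there are several, we are done. So assume $\lambda\ge1$. Fix a root $\rho\in V$ and, for the analysis, a minimum cut $\partial S^*$ with $\rho\notin S^*$.

\subsection{Top level description}

\begin{definition}
A \emph{chain} is a sequence $\emptyset\neq S_1\subsetneq S_2\subsetneq\dots\subsetneq S_m\subseteq V\setminus\set\rho$. Its \emph{layers} are $S_1,S_2\setminus S_1,\dots,S_m\setminus S_{m-1}$. A \emph{chain system of width $\Lambda$} is a collection of chains whose largest sets are pairwise disjoint, and all of whose sets satisfy $w(\partial S_i)\le\Lambda$.

The system is \emph{known} if every node knows its chain, if any, and the position of its layer in the chain. It \emph{captures} a set $S$ if $S$ is a non-empty union of layers of one chain.
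\end{definition}

The algorithm has three parts. We first find a few spanning trees, one of which crosses $S^*$ at most twice. From each tree we then sample a few chain systems of width $\tO(\lambda)$, one of which captures $S^*$. Finally, we use Theorem~\ref{t:recovery} to find the lightest cut captured by each system.

\subsection{Packing trees}

This part is Karger's method \cite{Karger00}, with greedy tree packing \cite{TK} applied to the certificate of \cite{AGM}.

\begin{lemma}\label{l:trees}
In $\tO(1)$ rounds one can compute $\tO(1)$ spanning trees such that, \whp, one of them has at most two edges in $\partial S^*$.
\end{lemma}
\begin{proof}
Let $\kappa=400\,C\ln n$ and $s=\lceil3\kappa\rceil$. We perform the following two steps for each of the $\bigO(\log n)$ values $p=1,\frac12,\frac14,\dots$, until $p\cdot w(E)\le 1$.

First we compute $G_p'=F_1\cup\dots\cup F_s$, where $F_i$ is a spanning forest of the multigraph $G_p-F_1-\dots-F_{i-1}$. For this we use the vectors $a_v$ of $G_p$, with one coordinate per unit edge. Every node supplies a fresh sampler for each phase of Bor\r{u}vka's algorithm and each forest. The edges of earlier forests are subtracted from the samplers by linearity. A phase adds the samplers over each component, and merges the components along a spanning forest of the sampled edges. This is a \PRAM computation of load $1$. A cut with $x$ edges in $G_p$ has at least $\min\{x,s\}$ edges in $G'_p$.

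Second, if $G'_p$ is connected, we compute $N=\lceil100s\ln(sn)\rceil$ spanning trees of $G'_p$, one after another. Each is a minimum spanning tree for the costs $1.1^{\ell(e)}$, where $\ell(e)$ is the number of earlier trees that contain $e$. Only the order of the numbers $\ell(e)$ matters for this computation, which again has load $1$.

Consider the smallest $p$ with $p\lambda\ge\kappa$, or $p=1$ if there is none. Then $p\lambda<2\kappa$. By Lemma~\ref{l:karger} with $\delta=1/20$, the edge connectivity $\mu$ of $G_p$ satisfies $1\le\mu\le s$, and $\partial S^*$ has at most $1.2\mu$ edges in $G_p$. Hence $G'_p$ also has edge connectivity $\mu$.

Apply the Nash-Williams theorem \cite{NW} to $G'_p$ with all edges doubled. It gives $\mu$ spanning trees that use each edge at most twice. So a minimum spanning tree has at most a $2/\mu$ fraction of the total cost, and each new tree multiplies the total cost by at most $1+0.2/\mu$. The initial total is at most $sn$. Thus, at the end, every edge has
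\[
\ell(e)\le\frac{\ln(sn)+0.2N/\mu}{\ln1.1}\le\frac{0.21}{\ln 1.1}\cdot\frac N\mu\le2.21\,\frac N\mu .
\]
The $N$ trees together cross $S^*$ at most $1.2\cdot2.21N<3N$ times, so one of them crosses it at most twice.
\end{proof}

\subsection{From a tree to chains}

\begin{lemma}\label{l:chains}
Given a spanning tree $T$ and an integer $k\ge1$, one can make $\bigO(\log n)$ chain systems known in $\tO(1)$ rounds, such that:
\begin{itemize}[nosep]
\item \whp, all of them have width $\bigO(k\log n)$,
\item if $\lambda\le k<2\lambda$ and $T$ has at most two edges in $\partial S^*$, then one of them captures $S^*$ with probability at least $1/20$.
\end{itemize}
\end{lemma}

The rest of this subsection proves the lemma. The structure that appears below is essentially the cactus \cite{DKL} of the cuts with at most two edges in a sampled graph. We prove the properties that we need directly.

\paragraph{Sampling}
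Let $R$ contain each unit edge of $G$ independently with probability $1/(2k)$. Call a non-empty set $S\not\ni\rho$ a \emph{candidate} if at most two edges of $T$ and no edge of $R$ leave it. At most $n^2$ sets satisfy the condition on $T$, and $R$ misses a cut of weight $x$ with probability at most $e^{-x/(2k)}$. So, \whp, every candidate has $w(\partial S)=\bigO(k\log n)$.

Root $T$ at $\rho$. For a tree edge $e$, let $e\dn$ be the set of nodes below $e$, and let $\cov(e)=R\cap\partial(e\dn)$. These are the edges of $R$ whose tree path contains $e$. The candidates are exactly the sets $e\dn$ with $\cov(e)=\emptyset$, and the symmetric differences $e\dn\triangle f\dn$ with $e\ne f$ and $\cov(e)=\cov(f)$.

\paragraph{Classes and segments}
A \emph{class} is either a single tree edge with $\cov(e)=\emptyset$, or a maximal set of two or more tree edges with the same non-empty value of $\cov$. Each class $\mathcal K$ defines a partition of $V$ into \emph{parts}.
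\begin{itemize}
\item For a class $\set e$ of the first kind, the parts are $e\dn$ and $V\setminus e\dn$.
\item A class of the second kind lies on the tree path of any edge of $\cov(\mathcal K)$. Deleting it splits $T$ into subtrees arranged along a path. The first and the last subtree together form one part, and each middle subtree is a part of its own. The edges of $\mathcal K$ join these parts into a cycle.
\end{itemize}
In the second case, an edge of $\cov(\mathcal K)$ joins the first subtree to the last one, and any other edge of $R$ stays inside one subtree. Hence, in both cases, the multigraph $T+R$ has the following properties: each part is connected, and the edges between different parts are exactly the edges of $\mathcal K$.

The parts that do not contain $\rho$ are the \emph{segments} $D_1,\dots,D_t$ of $\mathcal K$, listed in their order around the cycle, starting next to the part of $\rho$. Let $U(\mathcal K)$ be their union. Every union of consecutive segments is a candidate. For distinct $e,f\in\mathcal K$, the set $e\dn\triangle f\dn$ is such a union.

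\begin{lemma}\label{l:hit}
If $\lambda\le k<2\lambda$ and $T$ has at most two edges in $\partial S^*$, then with probability at least $1/18$ the set $S^*$ is a union of segments of one class.
\end{lemma}
\begin{proof}
The sample $R$ misses $\partial S^*$ with probability at least $1-\lambda/(2k)\ge1/2$. This suffices if $S^*=e\dn$. Otherwise $S^*=e\dn\triangle f\dn$, and the same event gives $\cov(e)=\cov(f)$. We also need this set to be non-empty.

The number of unit edges in $\partial(e\dn)\cap\partial(f\dn)$ is
\[
\tfrac12\big(w(\partial e\dn)+w(\partial f\dn)-\lambda\big)\ge\lambda/2>k/4 .
\]
None of them is in $\partial S^*$. So, independently of the first event, $R$ contains one of them with probability at least $1-e^{-1/8}>1/9$.
\end{proof}

\begin{lemma}\label{l:laminar}
For distinct classes $\mathcal K,\mathcal K'$, either $U(\mathcal K)$ and $U(\mathcal K')$ are disjoint, or one of them is contained in a single segment of the other class.
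\end{lemma}
\begin{proof}
Each edge of $\mathcal K'$ lies inside a part of $\mathcal K$. We first show that they all lie in the same part.

Suppose that $e',f'\in\mathcal K'$ lie in different parts. Then $\mathcal K'$ is of the second kind. The tree path of each edge of $\cov(\mathcal K')$ contains $e'$ and $f'$, and hence an edge of $\mathcal K$. So $\emptyset\ne\cov(\mathcal K')\subseteq\cov(\mathcal K)$, and $\mathcal K$ is of the second kind too. One of $e',f'$, say $e'$, lies in a middle subtree of $\mathcal K$. The tree paths of all edges of $\cov(\mathcal K)$ traverse this subtree in the same way. One of them contains $e'$, so all of them do. Therefore $\cov(\mathcal K)=\cov(\mathcal K')$, a contradiction.

Let $P$ be the part of $\mathcal K$ that contains $\mathcal K'$. The set $V\setminus P$ is connected in $T+R$ and spans no edge of $\mathcal K'$, so it lies in one part $P'$ of $\mathcal K'$. Thus $P\cup P'=V$. If $\rho\in P\cap P'$, then $U(\mathcal K)=V\setminus P$ and $U(\mathcal K')=V\setminus P'$ are disjoint. If $\rho\in P\setminus P'$, then $P'$ is a segment and contains $U(\mathcal K)$. The remaining case is symmetric.
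\end{proof}

\paragraph{Chains}
Let $D_h$ be a largest segment of a class $\mathcal K$. Start from $D_h$ and add the segments $D_{h+1},\dots,D_t$ and then $D_{h-1},\dots,D_1$, one at a time. We obtain $t$ nested candidates, from $D_h$ up to $U(\mathcal K)$, which we call the \emph{sets of $\mathcal K$}.

For $0\le i\le\lceil\log_2n\rceil$, let $\mathcal F_i$ consist of the sets of all classes with $2^{i-1}<|U(\mathcal K)|\le2^i$. We claim that $\mathcal F_i$ is a chain system.

Suppose that two of these classes have intersecting unions. By Lemma~\ref{l:laminar} we may assume that $U(\mathcal K')$ lies in one segment of $\mathcal K$. This segment has more than half of the nodes of $U(\mathcal K)$, so it is the largest one. Thus every set of $\mathcal K'$ is contained in every set of $\mathcal K$. It follows that the distinct maximal unions are disjoint. Any two unions inside the same maximal one intersect, since each has more than half of its nodes. So the members of $\mathcal F_i$ inside a maximal union are totally ordered by inclusion, as claimed.

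All members of $\mathcal F_i$ are candidates, which bounds the width. Every segment of $\mathcal K$ is a set of $\mathcal K$ or a difference of two such sets, so it is a union of layers of the chain that contains these sets. Hence, in the event of Lemma~\ref{l:hit}, some $\mathcal F_i$ captures $S^*$.

\paragraph{Implementation}
We find the classes with the fingerprints of Pritchard and Thurimella \cite{PT}. Every edge of $R$ gets a shared random word, and every node supplies the XOR of the words of its incident edges. The XOR of these values over $e\dn$ is the XOR of the words of $\cov(e)$. With high probability, it is non-zero for non-empty sets and different for different sets. So an Euler tour of $T$ and one sorting give the classes.

Sorted in preorder, a class of the second kind consists of a descending sequence of edges $e_1,\dots,e_x$, followed by another one $f_1,\dots,f_y$, which may be empty. Write $(g_0,\dots,g_t)=(e_1,\dots,e_x,f_y,\dots,f_1)$. Then $D_j=g_{j-1}\dn\triangle g_j\dn$. There are fewer than $n$ sets of classes in total, and each is a union of at most two intervals of the preorder.

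With a segment tree over the preorder we find, for every node and every $i$, the smallest and the largest member of $\mathcal F_i$ that contain the node, breaking ties in a fixed order. The largest one names the chain. The size of the smallest one identifies the layer, and sorting these sizes gives the positions of the layers. All of this is a \PRAM computation of load $1$, which completes the proof of Lemma~\ref{l:chains}. \qed

\subsection{Finding the lightest captured cut}

\begin{lemma}\label{l:quotient}
Given a known non-empty chain system of width $\Lambda$, one can find a captured set $S$ that minimizes $w(\partial S)$, together with this weight, in $\tO(\sqrt\Lambda)$ rounds, \whp.
\end{lemma}
\begin{proof}
A union of consecutive layers is a set of the chain or a difference of two such sets, so at most $2\Lambda$ edges leave it. For $j=0,\dots,\lceil\log_2n\rceil$, split each chain into blocks of $2^j$ consecutive layers, where the last block may be shorter. Pair the first block with the second, the third with the fourth, and so on. For fixed $j$ all blocks are disjoint, so one call to Theorem~\ref{t:recovery} marks the edges between all paired blocks.

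After these calls, every edge between two layers of the same chain is marked, and each node has marked $\tO(\sqrt\Lambda)$ edges. One more call, with the layers as the sets $I_t$ and with $J_t=\emptyset$, gives $w(\partial Y)$ for every layer $Y$.

We now build a graph $Q$ whose vertices are all the layers and one extra vertex $\infty$. Layers $Y,Y'$ of the same chain are joined with weight $w(Y,Y')$. A layer $Y$ is joined to $\infty$ with weight $w(\partial Y)-\sum_{Y'}w(Y,Y')$, where the sum is over the other layers of its chain.

For a set of layers of one chain, its cut in $Q$ has the same weight as the cut of its union in $G$. For an arbitrary set of layers, the weight in $Q$ is the sum of these weights over the chains. So the side of a minimum cut of $Q$ that avoids $\infty$ lies in one chain and gives the required set $S$.

The graph $Q$ has $\tO(n\sqrt\Lambda)$ edges. By Lemma~\ref{l:gg}, building it, finding its minimum cut and telling each node its side is a \PRAM computation of load $\sqrt\Lambda$.
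\end{proof}

\subsection{Summary of the Minimum Cut algorithm}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
(a) Compute the trees of Lemma~\ref{l:trees}. For $k=1,2,4,\dots$, apply Lemma~\ref{l:chains} to each tree $\Theta(\log n)$ times independently, and apply Lemma~\ref{l:quotient} to each resulting system. Stop if the lightest cut found has weight at most $k$.

The iteration for $k$ takes $\tO(\sqrt k)$ rounds. With high probability all reported weights are true weights of cuts, so the algorithm does not stop while $k<\lambda$. The first $k\ge\lambda$ satisfies $k<2\lambda$. In that iteration some system captures $S^*$ \whp, and the algorithm stops with a set $S$ such that $w(\partial S)=\lambda$. Theorem~\ref{t:recovery}, applied to the pair $(S,V\setminus S)$, marks the edges of the cut.

(b) Abort the loop after the first power of two that is at least $k$. If it has not stopped by then, $\lambda>k$.

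(c) Let $\delta=\varepsilon/4$ and $\kappa=C\delta^{-2}\ln n$. For each $p=1,\frac12,\frac14,\dots$, until $p\cdot w(E)\le1$, run the algorithm on $G_p$ and abort it as in (b) with threshold $3\kappa$. This takes $\tO(1/\varepsilon)$ rounds. Choose the largest $p$ for which the minimum cut of $G_p$ has weight $\mu\le3\kappa$.

Let $p^*$ be the smallest value with $p^*\lambda\ge\kappa$, or $1$ if there is none. The conclusion of Lemma~\ref{l:karger} holds for all values that are at least $p^*$. Since $p^*\lambda<2\kappa$, the value $p^*$ qualifies, and so $p\ge p^*$. As $(1+\delta)/(1-\delta)\le1+\varepsilon$, the minimum cut of $G_p$ and the number $\mu/((1-\delta)p)$ are as required.
\end{proof}

\section{Lower bounds}

We give distributions of inputs on which every fast deterministic algorithm succeeds with probability less than $2/3$. By fixing the random bits, this also covers randomized algorithms.

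The \emph{transcript} of a node is the list of all messages that it sends and receives, each with its round and the identifier of the other party. We use a prefix-free encoding of transcripts. Then a fixed set of nodes has at most $2^K$ tuples of transcripts of total length at most $K$. With polynomially many rounds, a message costs $\bigO(\log n)$ bits, so $T$ rounds of the \NCC give transcripts of $\bigO(T\log^2n)$ bits.

A transcript is \emph{consistent} with an input of a node if the node, given this input and the listed incoming messages, sends exactly the listed outgoing ones. Transcripts of all nodes \emph{match} if the messages listed as received are those that the network delivers from the ones listed as sent. (If excess messages are dropped, as in \cite{Augustine}, fix any deterministic rule for this.) By induction on the rounds, the real execution is the only matching tuple in which all transcripts are consistent with the inputs.

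\subsection{Counting the edges of a given cut}

\begin{problem}[Cut counting]\label{p:count}
There is a set $U$ of $q$ nodes called \emph{rows}, a disjoint set $W$ of $h$ nodes called \emph{hubs}, and any number of other nodes. A matrix $M\in\set{0,1}^{U\times W}$ and colourings $c\in\set{0,1}^U$ and $d\in\set{0,1}^W$ are chosen uniformly and independently.
\begin{itemize}[nosep]
\item The input of a row $u$ is a function of $c_u$ and of the row $M_u$ of $M$.
\item The input of a hub is a function of $M$ and $d$.
\item The input of any other node is a function of $c$ and $d$.
\end{itemize}
The goal is to compute $X=|\set{(u,v):M_{uv}=1,\ c_u\ne d_v}|$. The answer $\tilde X$ may be any integer-valued function of $c$, $d$ and the transcripts of all nodes.
\end{problem}

\begin{theorem}\label{t:count}
Let $L\ge\max\{1,\log_2q\}$ be an integer and let $h\ge12L$. Call an execution \emph{short} if the transcripts of the hubs have at most $q/10$ bits in total, and at most $q/20$ rows have a transcript longer than $L$ bits. For every deterministic algorithm for Problem~\ref{p:count},
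\[
\Pr\big[\text{the execution is short and }\tilde X=X\big]\le\frac12+\frac1q+2^{-q/20}.
\]
\end{theorem}

The transcripts of the rows may together have $qL$ bits, which is far more than the length of $c$ and $d$, and the other nodes are not restricted at all. The proof uses only that \emph{one} row cannot learn $d$, and that \emph{all} hubs together cannot learn $c$. The parity of $X$ is easy to compute from the degrees, so we look at $X$ modulo $4$, through the character $\ii^X$, where $\ii=\sqrt{-1}$.

\begin{proof}
Let $\nu$ be the uniform measure on $\set{0,1}^W$. For $x\in\set{0,1}^W$, let $|x|$ be its number of ones and $\langle x,d\rangle$ the inner product over the integers. A row with $M_u=x$ contributes $\langle x,d\rangle$ to $X$ if $c_u=0$, and $|x|-\langle x,d\rangle$ if $c_u=1$. Denote this contribution by $\xi(x,c_u)$.

\paragraph{Choosing the colours of the hubs}
For a row $u$, a transcript $\sigma$ and a colour $\gamma$, let $R_u(\sigma,\gamma)$ be the set of all $x$ such that $\sigma$ is consistent with $M_u=x$ and $c_u=\gamma$. Define
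\[
\mathcal S_u=\set{R_u(\sigma,0)\cap R_u(\sigma',1)\ :\ \sigma,\sigma'\text{ have at most $L$ bits}}.
\]
This family has at most $2^{2L}$ members and does not depend on $d$. For $S\subseteq\set{0,1}^W$ put
\[
\widehat S(d)=\E_x\Big[\one_S(x)\,\ii^{\xi(x,1)-\xi(x,0)}\Big]=\E_x\Big[\one_S(x)\,\ii^{|x|}(-1)^{\langle x,d\rangle}\Big].
\]
By Parseval's identity, $\sum_d|\widehat S(d)|^2=\nu(S)\le1$. So $|\widehat S(d)|>2^{-4L}$ for at most $2^{8L}$ values of $d$.

Call $d$ \emph{good} if $|\widehat S(d)|\le2^{-4L}$ for all $u$ and all $S\in\mathcal S_u$. At most $q\,2^{2L}2^{8L}\le2^{11L}$ values are not good, so $d$ is good with probability at least $1-2^{-L}\ge1-1/q$. From now on we fix a good $d$.

Call $S\in\mathcal S_u$ \emph{thin} if $\nu(S)<2^{-3L}$, and let $Z_u$ be the union of the thin members of $\mathcal S_u$. Then
\begin{equation}\label{e:thin}
\nu(Z_u)\le2^{-L}\le1/q,\qquad\text{and}\qquad|\widehat S(d)|\le\nu(S)/2\quad\text{if $S\in\mathcal S_u$ is not thin.}
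\end{equation}

\paragraph{Removing the hubs}
Let $\beta$ range over the at most $2^{q/10}$ tuples of hub transcripts of total length at most $q/10$. Let $\mathcal M_\beta$ be the set of matrices for which all transcripts in $\beta$ are consistent with the inputs of the hubs. This set does not depend on $c$.

Let $\mathcal T(\beta,c)$ be the set of tuples $\tau=(\tau_v)_{v\notin W}$ such that
\begin{itemize}[nosep]
\item the transcripts in $\beta$ and $\tau$ match,
\item the transcripts of the nodes outside $U\cup W$ are consistent with their inputs,
\item at most $q/20$ rows have a transcript longer than $L$ bits.
\end{itemize}
The \emph{box} of $\tau$ is the set of matrices $\prod_{u\in U}R_u(\tau_u,c_u)$. For fixed $\beta$ and $c$, the boxes are pairwise disjoint. Indeed, $M$ and $c$ determine all inputs outside $W$, and $\beta$ determines what the hubs send, so induction on the rounds determines $\tau$.

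Define $F_{\beta,c}(M)=\ii^{X(M,c)-\tilde X(\beta,\tau,c)}$ if $M$ is in the box of some $\tau\in\mathcal T(\beta,c)$, and $F_{\beta,c}(M)=0$ otherwise. This definition applies to all matrices, including those outside $\mathcal M_\beta$. A matrix lies both in $\mathcal M_\beta$ and in the box of $\tau$ exactly when $(\beta,\tau)$ is the real execution. Therefore
\[
\one_{\rm short}\cdot\ii^{X-\tilde X}=\sum_\beta\one_{\mathcal M_\beta}(M)\,F_{\beta,c}(M).
\]
Since $\mathcal M_\beta$ does not depend on $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
\Big|\E_{M,c}\big[\one_{\rm short}\cdot\ii^{X-\tilde X}\big]\Big|
\le\sum_\beta\E_M\big|\E_cF_{\beta,c}(M)\big|
\le\sum_\beta\Big(\E_{c,c'}\,\E_M\big[F_{\beta,c}(M)\overline{F_{\beta,c'}(M)}\big]\Big)^{1/2},
\end{equation}
where $c$ and $c'$ are independent and uniform.

\paragraph{Two colourings of the rows}
Fix $\beta,c,c'$, and let $\Delta$ be the Hamming distance between $c$ and $c'$. For $\tau\in\mathcal T(\beta,c)$ and $\tau'\in\mathcal T(\beta,c')$, the two boxes intersect in $\prod_uS_u$, where $S_u=R_u(\tau_u,c_u)\cap R_u(\tau'_u,c'_u)$. Both answers are constant on this product. So its contribution to $\E_M[F_{\beta,c}\overline{F_{\beta,c'}}]$ has absolute value
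\[
\prod_{u\in U}\Big|\E_x\Big[\one_{S_u}(x)\,\ii^{\xi(x,c_u)-\xi(x,c'_u)}\Big]\Big| .
\]
The factor of $u$ is always at most $\nu(S_u)$. Call $u$ \emph{useful} if $c_u\ne c'_u$, both $\tau_u$ and $\tau'_u$ have at most $L$ bits (so that $S_u\in\mathcal S_u$), and $S_u$ is not thin. The factor of a useful row is $|\widehat{S_u}(d)|$, which is at most $\nu(S_u)/2$ by~\eqref{e:thin}.

Let $z(M)=|\set{u:M_u\in Z_u}|$. For every $M\in\prod_uS_u$, the number of useful rows is at least $\Delta-q/10-z(M)$. The products that correspond to different pairs $(\tau,\tau')$ are disjoint. Summing over them, and using the independence of the rows of $M$, we get
\[
\Big|\E_M\big[F_{\beta,c}\overline{F_{\beta,c'}}\big]\Big|\le\E_M\,2^{-\Delta+q/10+z(M)}\le2^{-\Delta+q/10}\,(1+1/q)^q\le e\cdot2^{-\Delta+q/10}.
\]

\paragraph{Conclusion}
We have $\E_{c,c'}2^{-\Delta}=(3/4)^q\le2^{-0.4q}$. So each term on the right of~\eqref{e:cs} is at most $2\cdot2^{-0.15q}$, and the whole sum is at most $2\cdot2^{-q/20}$. Finally,
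\[
\one_{\rm short}\cdot\one_{\tilde X=X}\le\tfrac12+\tfrac12\,\mathrm{Re}\big(\one_{\rm short}\cdot\ii^{X-\tilde X}\big).
\]
Hence, for a good $d$, the probability in the theorem is at most $\frac12+2^{-q/20}$. The other values of $d$ add at most $1/q$.
\end{proof}

\subsection{Edge connectivity}

We embed Problem~\ref{p:count} in two graphs on $n$ nodes. In both, a row $u$ and a hub $v$ are joined by an edge of weight $1$ exactly when $M_{uv}=1$.

\paragraph{The weighted graph}
There are two further nodes $s_0$ and $s_1$, joined by an edge of weight $1$, and $s_0$ is node $1$. Each row or hub of colour $\gamma$ is joined to $s_\gamma$ with weight $n^2$. All remaining nodes are joined to $s_0$ with weight $n^2$. Only one cut avoids the heavy edges, and its weight is $X+1<n^2$. So $\lambda=X+1$. The edges form one spanning tree and $h$ stars, so the arboricity is at most $h+1$.

\paragraph{The simple graph with parameters $k$ and $\theta\le k$}
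The nodes outside $U\cup W$ form two cliques $A_0\ni 1$ and $A_1$, each with at least $k+1$ nodes. The cliques are joined by a fixed matching of $\theta$ edges. Each row or hub of colour $\gamma$ is adjacent to all of $A_\gamma$. The clique $A_\gamma$ and the nodes of colour $\gamma$ induce a $k$-edge-connected graph. So the cut between the two colours has $X+\theta$ edges, and every other cut has at least $k$.

\medskip
In both graphs the inputs of the nodes have the form required by Problem~\ref{p:count}. The output of node $1$ is a function of $c$, $d$ and its transcript. Below, $n$ is sufficiently large and the number of rounds is $T\ge1$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(a) An algorithm with $T$ rounds has transcripts of at most $L=\bigO(T\log^2n)$ bits, where we take $L\ge\log_2n$. Put $h=12L$ and $q=120L^2$. Then $hL=q/10$, so every execution is short.

Suppose that $L\le\min\{a,\sqrt n\}/13$. Then $q+h+2\le n$ and $h+1\le a$, so the weighted graph is a legal input. By Theorem~\ref{t:count}, the algorithm succeeds with probability at most $\frac12+o(1)$. This contradiction shows that $L>\min\{a,\sqrt n\}/13$.

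(b) Suppose that $k$-edge-connectivity can be decided in $T$ rounds. If $qh\le k$, then $k-X$ is the least $\theta\in\set{0,\dots,k}$ for which the simple graph is $k$-edge-connected. We find it by binary search. In each step node $1$ broadcasts $\theta$, the nodes of the cliques adjust their inputs, and the algorithm is repeated $\bigO(\log n)$ times to take a majority.

This solves Problem~\ref{p:count} \whp, with transcripts of at most $L=\bigO(T\log^4n)$ bits. Choose $L\ge\log_2n$, $h$ and $q$ as in (a). If $qh=1440L^3\le k$, then the graph needs at most $3k+2\le n$ nodes, and Theorem~\ref{t:count} is contradicted. Hence $L=\Omega(k^{1/3})$.

(c) Suppose that, with probability at least $2/3$, the algorithm is correct and sends at most $N$ messages. Call such executions \emph{successful}. In a successful execution the transcripts have at most $B=\bigO((N+n)\log n)$ bits in total, where we take $B\ge n\log_2n$. Put
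\[
q=\lfloor n/2\rfloor,\qquad L=\lceil20B/q\rceil,\qquad h=12L,
\]
and suppose that $L\le\sqrt n/40$.

We use the weighted graph with $q$ rows and with $g=\lfloor n/(4h)\rfloor\ge n/(100L)$ groups of $h$ hubs each. The whole matrix and all colours are uniformly random. Choose one group $W$ uniformly, independently of everything else.

In a successful execution, at most $B/L\le q/20$ rows have transcripts longer than $L$ bits. By Markov's inequality over the choice of $W$, the transcripts of $W$ have more than $q/10$ bits with probability at most
\[
\frac{10B}{gq}\le\frac L{2g}\le\frac{50L^2}n<\frac1{20}.
\]
So, with probability more than $0.6$, the execution is correct and short with respect to $W$.

Fix the random bits, the group $W$, and the edges and colours of all other groups, so that this probability stays above $0.6$. The hubs of the other groups now have constant inputs, and their contribution to $\lambda$ is a function of $c$. What remains is an algorithm for Problem~\ref{p:count} that contradicts Theorem~\ref{t:count}. Therefore $L>\sqrt n/40$, which gives $B=\Omega(n^{3/2})$ and $N=\Omega(n^{3/2}/\log n)$.
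\end{proof}

In the weighted graph the minimum cut separates $s_0$ from $s_1$. So parts (a) and (c) also hold for the exact value of a maximum flow between two given nodes.

\subsection{Reporting the edges of the cut}

\begin{proof}[Proof of Theorem~\ref{t:listing}]
We may assume $k\ge\log^4n$. Take $r=\lfloor\sqrt k/3\rfloor$ rows and $r$ hubs. Let $M$ be the all-ones matrix, and let $c$ and $d$ be uniform. If $k\le n^2$, we can use the weighted graph. If $k\le n$, we can also use the simple graph with parameters $r^2+2$ and $\theta=1$. In both cases the cut between the colours is the unique minimum cut, and $\lambda=X+1\le k$. With probability $1-o(1)$ we have $X\ge r^2/4$.

Let all transcripts have at most $L=\bigO(T\log^2n)$ bits. The input of a row or hub now depends only on its own colour. Given this colour, the node has at most $2^L$ possible outputs. A fixed output with $t$ edges is contained in the minimum cut with probability at most $2^{-t}$. By the union bound, with probability at least $1-1/n$, no row or hub outputs a subset of the minimum cut with more than $L+2\log_2n$ edges.

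In a correct execution the $2r$ rows and hubs report all $X$ edges of the cut that join them. Hence $2r(L+2\log_2n)\ge r^2/4$, and $T=\Omega(\sqrt k/\log^2n)$.
\end{proof}

\section{Conclusions}

Random sampling can be applied to minimum cuts in the \ncclique, and it gives any constant accuracy in polylogarithmic time. Exact answers need polynomial time, because a node cannot tell which of its many neighbours are on the other side of a cut.

When the edges of the cut have to be reported, the complexity is $\tTheta(\sqrt\lambda)$ for $\lambda\le n^2$. When only the weight is needed, two gaps remain. The complexity of deciding $k$-edge-connectivity, for $k\le n/4$, is between $\tOmega(k^{1/3})$ and $\tO(k^{1/2})$. For dense graphs with large weights, we do not know whether the bound $\tOmega(\sqrt n)$ is tight, even for evaluating a single given cut.

\end{document}
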